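\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\Lag}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\LARGE\bf A Single-Estimate Convergence Proof for\\
Prescribed Performance Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A simpler proof is given of the main theorem of Gkesoulis, Psillakis,
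Karras, Bechlioulis, and Valavanis on a continuous-time primal--dual
algorithm for strongly convex programs with nonlinear inequality
constraints. The theorem states that the algorithm has a bounded global
solution, keeps three optimality errors within bounds chosen in advance,
and converges to the optimizer. It is proved here with the same hypotheses
and all of its conclusions. The proof subtracts the Lagrangian from a
logarithm of the barrier energy. Integrating one differential inequality
for this function bounds the primal state, the multipliers, and the
transformed errors, and shows that the energy is integrable. All the limits
then follow together. As a by-product, the prescribed bounds and primal
convergence are shown to hold without Slater's condition.
\end{abstract}

\section{Introduction}
Primal--dual gradient dynamics can be analyzed with an energy that is
quadratic in the velocities, because the terms coupling the primal and dual
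variables cancel in its derivative \cite{feijer2010,kosaraju2018}. That
derivative is only semidefinite, however, so a further argument is needed
for convergence.

Gkesoulis et al.\ \cite{gkesoulis2026} use the error transformations of
prescribed performance control \cite{bechlioulis2014} to design a
primal--dual algorithm whose barrier energy has the same cancellation.
Their main result \cite[Theorem~1]{gkesoulis2026} guarantees prescribed
error bounds and exact convergence. Its proof, which appears to be the only
one available, has five stages after local existence and the energy
identity. The state is bounded a priori. A cubic dissipation term is
estimated by Jensen's inequality. The energy is bounded by a comparison
argument in which a multiple of the multiplier sum is subtracted from it.
A second integration and Barbalat's lemma give stationarity and
complementarity. Since the dissipation does not involve the constraint
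violation, feasibility is finally obtained by contradiction.

In circuit theory, Brayton and Moser \cite{brayton1964} construct Lyapunov
functions by adding a multiple of the mixed potential to a quadratic form
in its gradient. Kosaraju et al.\ \cite{kosaraju2018} identify the
Lagrangian as the mixed potential of equality-constrained primal--dual
dynamics, and give it weight zero in their storage function. Rescaling a
weak Lyapunov function nonlinearly and adding an auxiliary term is a
standard way to make it strict \cite{malisoff2009}. These works do not
treat the moving, singular barriers of \cite{gkesoulis2026}.

In this paper, those ideas are combined with the classical Slater bound on
the superlevel sets of the dual function (see \cite{nedic2009}). There are
two contributions.
\begin{itemize}
\item Theorem~1 of \cite{gkesoulis2026} is proved in full from one
differential inequality, whose dissipation dominates the whole barrier
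energy. The a priori state bound, the cubic estimate, the comparison
argument, Barbalat's lemma, and the separate feasibility argument are not
needed.
\item The same inequality is shown to give the prescribed bounds and
convergence to the optimizer for every feasible problem in the class, even
one that has no optimal multiplier.
\end{itemize}
Sections~\ref{sec:problem}--\ref{sec:design} recall the setting and the
algorithm of \cite{gkesoulis2026}. The new proof occupies
Section~\ref{sec:analysis}, and the extension follows in
Section~\ref{sec:noslater}.

\noindent\textit{Notation:}
Throughout, $\norm{\cdot}$ is the Euclidean norm, $\dist$ is the
corresponding distance to a set, and $u_+:=\max\{u,0\}$ entrywise. Vectors
are stacked with $\col$, and diagonal matrices are formed with $\diag$. The
index $i$ runs over $1,\ldots,m$ and $j$ over $1,\ldots,n$. Time arguments
are usually omitted.

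\section{Problem formulation}\label{sec:problem}
Given $f:\R^n\to\R$ and $g=\col(g_i):\R^n\to\R^m$, the problem is
\begin{equation}\label{eq:problem}
 \underset{x\in\R^n}{\operatorname{minimize}}\ f(x)
 \quad\text{subject to}\quad g(x)\leq0 .
\end{equation}
\begin{assumption}\label{ass:problem}
Every $g_i$ is convex and $C^2$, and $f$ is $C^2$ with
$\nabla^2f\succeq\mu I_n$ on $\R^n$ for a constant $\mu>0$.
\end{assumption}
\begin{assumption}\label{ass:slater}
There are $x_s\in\R^n$ and $\delta>0$ such that $g_i(x_s)\leq-\delta$ for
every $i$ (Slater's condition).
\end{assumption}
Under Assumption~\ref{ass:problem}, a feasible problem has exactly one
optimizer $x^\star$. With $J_g$ the Jacobian of $g$, the Lagrangian and its
gradient in $x$ are
\begin{equation}\label{eq:residual}
 \begin{aligned}
 \Lag(x,\lambda)&:=f(x)+\lambda^\top g(x),\\
 r(x,\lambda)&:=\nabla f(x)+J_g(x)^\top\lambda .
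 \end{aligned}
\end{equation}
For $\lambda\geq0$, the Hessian $H:=\nabla_x^2\Lag$ satisfies
$H\succeq\mu I_n$. Let $\mathcal K$ be the set of Karush--Kuhn--Tucker
(KKT) pairs, that is, those with $\lambda\geq0$, $r(x,\lambda)=0$,
$g(x)\leq0$, and $\lambda_ig_i(x)=0$ for all $i$. These conditions are
sufficient for optimality in a convex program, so
$\mathcal K=\{x^\star\}\times\mathcal M^\star$, where $\mathcal M^\star$ is
the set of optimal multipliers.

\section{Prescribed performance specifications}\label{sec:specifications}
Put $g^+:=(g(x))_+$, $s_i:=(-g_i(x))_+$, and
\begin{equation}\label{eq:complementarity}
 C_-:=\sum_i\lambda_is_i,\qquad S:=\sum_i\lambda_is_i^2 .
\end{equation}
The class $\mathcal P$ consists of the nonincreasing $C^1$ functions
$\rho:[0,\infty)\to(0,\infty)$ with bounded derivative and positive limit.
For given profiles $\rho_{1,j},\rho_{2,i},\rho_S\in\mathcal P$, the
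specifications are, for all $i$ and $j$,
\begin{equation}\label{eq:spec}
 |r_j|<\rho_{1,j}(t),\quad g_i^+<\rho_{2,i}(t),\quad S<\rho_S(t).
\end{equation}
They define a relatively open set $\Omega$ of triples $(t,x,\lambda)$ in
$[0,\infty)\times\R^n\times\R^m$. An initial state is \emph{admissible} if
$\lambda(0)\geq0$ and \eqref{eq:spec} holds at $t=0$.

\section{Primal--dual algorithm}\label{sec:design}
Let $R_1:=\diag(\rho_{1,j})$, $R_2:=\diag(\rho_{2,i})$,
$\xi_1:=R_1^{-1}r$, and $\xi_2:=R_2^{-1}g(x)$. On $\Omega$, the transformed
errors and the associated gains are
\begin{equation}\label{eq:transforms}
 \begin{aligned}
 \eps_{1,j}&:=\atanh\xi_{1,j},&
 D_{1,jj}&:=\frac1{1-\xi_{1,j}^2},\\
 \eps_{2,i}&:=-\log(1-(\xi_{2,i})_+),&
 D_{2,ii}&:=\frac{\mathbf 1_{\{\xi_{2,i}>0\}}}{1-\xi_{2,i}},\\
 \eps_c&:=-\log(1-S/\rho_S),&
 \chi&:=\frac{\eps_c}{\rho_S-S},
 \end{aligned}
\end{equation}
where $D_1$ and $D_2$ are diagonal and $\mathbf 1$ is an indicator. For
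$k_1,k_\lambda>0$, the algorithm of \cite{gkesoulis2026} reads
\begin{equation}\label{eq:controller}
 \begin{aligned}
 \dot x&=-k_1D_1R_1^{-1}\eps_1,\\
 \dot\lambda_i&=k_\lambda(R_2^{-1}D_2\eps_2)_i-2k_1\chi\lambda_is_i .
 \end{aligned}
\end{equation}

\section{Performance analysis}\label{sec:analysis}
The following statement is \cite[Theorem~1]{gkesoulis2026}.
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:problem} and~\ref{ass:slater} hold. For any
profiles in $\mathcal P$ and any admissible initial state,
\eqref{eq:controller} has exactly one classical solution on $[0,\infty)$.
It satisfies $\lambda\geq0$ and has the following properties.
\begin{enumerate}
\item The specifications \eqref{eq:spec} hold at all times, and each of
$x$, $\lambda$, $\eps_1$, $\eps_2$, $\eps_c$, $\chi$, $\dot x$,
$\dot\lambda$, $D_1R_1^{-1}\eps_1$, $R_2^{-1}D_2\eps_2$ is bounded.
\item Each of $r$, $g^+$, $C_-$, $S$, $\eps_1$, $\eps_2$, $\eps_c$,
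$\dot x$, $\dot\lambda$ has limit zero as $t\to\infty$, and
\begin{equation}\label{eq:limits}
 x(t)\to x^\star,\qquad \dist((x(t),\lambda(t)),\mathcal K)\to0 .
\end{equation}
In particular, $\lambda(t)\to\lambda^\star$ when
$\mathcal M^\star=\{\lambda^\star\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Local solution.}
Since $(D_2\eps_2)_i=\eps_{2,i}/(1-\xi_{2,i})$, the vector field is locally
Lipschitz on $\Omega$. Hence there is a unique maximal solution in
$\Omega$, defined on some $[0,t_{\max})$, and if $t_{\max}<\infty$ its
graph lies in no compact subset of $\Omega$ \cite[Ch.~II]{hartman2002}. By
\eqref{eq:controller}, $\lambda_i\exp(2k_1\int_0^t\chi s_i)$ is
nondecreasing. Thus $\lambda\geq0$, and so $S,\chi\geq0$.

\emph{Energy and Lagrangian.}
Let $z:=\col(\xi_1,\xi_2,S/\rho_S)$ and
\begin{equation}\label{eq:V}
 V:=\tfrac{k_1}2\norm{\eps_1}^2+\tfrac{k_\lambda}2\norm{\eps_2}^2
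    +\tfrac{k_1}2\eps_c^2=\sum_\ell\phi_\ell(z_\ell).
\end{equation}
Each $\phi_\ell(u)$ is a positive multiple of $\atanh^2u$ or
$\log^2(1-u_+)$. It is $C^1$, convex, and zero at zero, so
$0\leq\phi_\ell(u)\leq u\phi_\ell'(u)$. Therefore
\begin{equation}\label{eq:P}
 \begin{aligned}
 V\leq P&:=\sum_\ell z_\ell\phi_\ell'(z_\ell)\\
 &\phantom{:}=k_1\xi_1^\top D_1\eps_1
   +k_\lambda\xi_2^\top D_2\eps_2+k_1\chi S .
 \end{aligned}
\end{equation}
By \eqref{eq:transforms}, for every $v>0$ there is $\theta<1$ such that
\begin{equation}\label{eq:margin}
 V\leq v\ \Longrightarrow\
 |\xi_{1,j}|,\ (\xi_{2,i})_+,\ S/\rho_S\leq\theta .
\end{equation}
Thus any bound on $V$ bounds all the quantities in \eqref{eq:transforms}.
It also bounds $P$, whose terms with $\xi_{2,i}\leq0$ vanish.

Let $\omega(t)\geq0$ be the sum of $-\dot\rho/\rho$ over all the profiles.
By the definition of $\mathcal P$, both $\bar\omega:=\sup\omega$ and
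$\int_0^\infty\omega$ are finite. In the chain rule for $V$, the profile
$\rho$ in the denominator of $z_\ell$ contributes
$(-\dot\rho/\rho)z_\ell\phi_\ell'(z_\ell)$, and these terms add up to at
most $\omega P$. Also, $\dot\lambda_i\leq0$ whenever $s_i>0$, so
$\dot S\leq-2\sum_i\lambda_is_i\dot g_i$, where $\dot g=J_g\dot x$. With
\eqref{eq:controller} and $\dot r=H\dot x+J_g^\top\dot\lambda$, this gives
\begin{align}
 \dot V&\leq-\dot x^\top\dot r+k_\lambda(R_2^{-1}D_2\eps_2)^\top\dot g
        +k_1\chi\dot S+\omega P\notag\\
 &\leq-\dot x^\top\dot r+\dot\lambda^\top J_g\dot x+\omega P\notag\\
 &\leq-\mu\norm{\dot x}^2+\omega P .\label{eq:Vdot}
\end{align}
Next, \eqref{eq:controller} and $g_is_i=-s_i^2$ give
$g^\top\dot\lambda-r^\top\dot x=P+k_1\chi S$. Along the solution, the
Lagrangian therefore satisfies
\begin{equation}\label{eq:Ldot}
 \dot{\Lag}=r^\top\dot x+g^\top\dot\lambda\geq P+2r^\top\dot x .
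\end{equation}

\emph{Main estimate.}
Put $b:=\norm{\col(\rho_{1,j}(0))}$, $a:=2b^2(1+2/k_1)/\mu$, and
\begin{equation}\label{eq:W}
 W:=a\log(1+V)-\Lag(x,\lambda).
\end{equation}
Since $\norm r\leq b$ and
$\norm r^2\leq b^2\norm{\eps_1}^2\leq2b^2V/k_1$, one has
$(1+V)\norm r^2\leq a\mu V/2$. Completing the square then yields
\[
 -\frac{a\mu\norm{\dot x}^2}{1+V}-2r^\top\dot x
 \leq\frac{(1+V)\norm r^2}{a\mu}\leq\frac V2\leq\frac P2 .
\]
It follows from \eqref{eq:Vdot} and \eqref{eq:Ldot} that
\begin{equation}\label{eq:Wdot}
 \dot W\leq-\frac P2+\frac{a\omega P}{1+V}\leq-\frac P4+C\omega
\end{equation}
for a constant $C$. Indeed, $a\omega/(1+V)\leq1/4$ where $V>4a\bar\omega$,
and $P$ is bounded where $V\leq4a\bar\omega$.

For every $y\in\R^n$, strong convexity of $\Lag(\cdot,\lambda)$ gives
\begin{equation}\label{eq:coercive}
 \begin{aligned}
 \Lag(y,\lambda)-\Lag(x,\lambda)
 &\geq r^\top(y-x)+\tfrac\mu2\norm{x-y}^2\\
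 &\geq\tfrac\mu4\norm{x-y}^2-\norm r^2/\mu .
 \end{aligned}
\end{equation}
Take $y=x_s$, for which
$\Lag(x_s,\lambda)\leq f(x_s)-\delta\sum_i\lambda_i$, and integrate
\eqref{eq:Wdot}. For all $t<t_{\max}$,
\begin{multline}\label{eq:master}
 a\log(1+V)+\frac\mu4\norm{x-x_s}^2+\delta\sum_i\lambda_i
   +\frac14\int_0^tP\\
 \leq W(0)+f(x_s)+\frac{b^2}\mu+C\int_0^\infty\omega .
\end{multline}

\emph{Bounds and limits.}
The four terms on the left of \eqref{eq:master} are nonnegative, so $V$,
$x$, $\lambda$, and $\int_0^tP$ are bounded. If $t_{\max}$ were finite,
\eqref{eq:margin} would confine the graph of the solution to a compact
subset of $\Omega$. Hence $t_{\max}=\infty$, and part~1 follows from
\eqref{eq:margin} and \eqref{eq:controller}.

By \eqref{eq:P} and \eqref{eq:Vdot}, $V\leq P$ and
$\dot V\leq\bar\omega P$. For $t\geq1$ and $\tau\in[t-1,t]$, this gives
$V(t)\leq P(\tau)+\bar\omega\int_{t-1}^tP$. Averaging over $\tau$ shows
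that
\begin{equation}\label{eq:Vzero}
 V(t)\leq(1+\bar\omega)\int_{t-1}^tP\to0 .
\end{equation}
Thus $\eps_1,\eps_2,\eps_c\to0$. Then $r,g^+,S,\chi\to0$ by
\eqref{eq:transforms}, $\dot x,\dot\lambda\to0$ by \eqref{eq:controller},
and $C_-\to0$ because $(\lambda_is_i)^2\leq\lambda_iS$. Every cluster point
of the bounded trajectory has $\lambda\geq0$, $r=0$, $g^+=0$, and $C_-=0$,
so it lies in $\mathcal K=\{x^\star\}\times\mathcal M^\star$. This proves
\eqref{eq:limits} and completes part~2.
\end{proof}

\begin{remark}
The local existence step, the energy \eqref{eq:V} (up to the factor $k_1$),
and the cancellation in \eqref{eq:Vdot} are due to \cite{gkesoulis2026}.
The simplification comes from \eqref{eq:Ldot} and \eqref{eq:W}, in which
the Lagrangian has two roles. Its derivative supplies the term $P$, which
controls stationarity, violation, and complementarity together. Its value
controls $x$ and $\lambda$ through \eqref{eq:coercive}. As a result, the
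cubic dissipation $\chi^2\sum_i\lambda_is_i^3$, on which the original proof
relies for both boundedness and convergence, is simply dropped in
\eqref{eq:Vdot}.
\end{remark}

\begin{remark}
The logarithm in \eqref{eq:W} reconciles two requirements. For the function
$aV-\Lag$, absorbing $r^\top\dot x$ calls for a large weight $a$, whereas
absorbing $a\omega P$ calls for a small one. The effective weight $a/(1+V)$
is large near $V=0$ and small near the barriers.
\end{remark}

\section{Convergence without Slater's condition}\label{sec:noslater}
No bound on the multipliers was used to derive \eqref{eq:Wdot}. This leads
to an extension that is not needed for Theorem~\ref{thm:main}.
\begin{theorem}\label{thm:noslater}
Let Assumption~\ref{ass:problem} hold and let \eqref{eq:problem} be
feasible. For any profiles in $\mathcal P$ and any admissible initial
state, \eqref{eq:controller} has exactly one classical solution on
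$[0,\infty)$. It satisfies $\lambda\geq0$ and \eqref{eq:spec} at all times,
and $r,g^+,S\to0$ and $x\to x^\star$ as $t\to\infty$.
\end{theorem}
\begin{proof}
The derivation of \eqref{eq:master} remains valid with $(x_s,\delta)$
replaced by $(x^\star,0)$. Hence $V$, $x$, and $\int_0^tP$ are bounded on
$[0,t_{\max})$. Let $c$ denote constants independent of time. By
\eqref{eq:controller} and \eqref{eq:margin},
$\dot\lambda_i\leq c\sqrt V\leq c\sqrt P$, so Cauchy--Schwarz gives
\[
 0\leq\lambda_i(t)\leq\lambda_i(0)+c\Bigl(t\int_0^tP\Bigr)^{1/2}
 \leq c\sqrt{1+t}.
\]
As before, this forces $t_{\max}=\infty$, and \eqref{eq:Vzero} gives
$V\to0$. Thus $r,g^+,S\to0$.

The function $W+C\int_t^\infty\omega$ is nonincreasing by \eqref{eq:Wdot}
and bounded below by \eqref{eq:coercive} with $y=x^\star$. Since $V\to0$,
it follows that $\Lag(x,\lambda)$ has a finite limit $\Lag_\infty$. From
$S\leq\rho_S(0)\eps_c\leq c\sqrt V$ and Cauchy--Schwarz,
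\[
 C_-^4\leq S^2\Bigl(\sum_i\lambda_i\Bigr)^2\leq c(1+t)V .
\]
Because $V$ is integrable and $1/(1+t)$ is not, $C_-\to0$ along some
sequence $t_k\to\infty$. After passing to a subsequence, $x(t_k)$ converges
to a point $\bar x$, which is feasible since $g^+\to0$. The inequality
$\Lag(x,\lambda)\geq f(x)-C_-$ then shows that
$\Lag_\infty\geq f(\bar x)\geq f(x^\star)$. Finally, \eqref{eq:coercive}
gives
\[
 \tfrac\mu4\norm{x-x^\star}^2
 \leq f(x^\star)-\Lag(x,\lambda)+\norm r^2/\mu ,
\]
and the right-hand side tends to $f(x^\star)-\Lag_\infty\leq0$. Hence
$x\to x^\star$.
\end{proof}

\begin{remark}
The multipliers need not be bounded in Theorem~\ref{thm:noslater}. For
$n=m=1$, $f(x)=(x-1)^2/2$, and $g(x)=x^2$, the limits $x\to0$ and
$r=x-1+2\lambda x\to0$ force $\lambda\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Global existence, the prescribed bounds, and exact convergence of the
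algorithm of \cite{gkesoulis2026} all follow from one estimate for
$a\log(1+V)-\Lag$. Slater's condition enters only to bound the multipliers,
and feasibility alone suffices for the prescribed bounds and for primal
convergence. The argument gives no rate of convergence, and it does not
decide whether $\lambda(t)$ converges when there are several optimal
multipliers.

\end{document}
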